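\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\e}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\sub}{\subseteq}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mI}{\mathcal{I}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Price of Exploiting Stability in Truthful Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
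Motivated by markets with an endowment effect, Fikioris and Fotakis gave a truthful auction that is optimal for perturbation stable submodular valuations. Their auction has no worst-case guarantee. We show that this is unavoidable, already for two submodular bidders and with arbitrary queries. A deterministic truthful mechanism with $2^{o(m)}$ communication that is optimal on $\g$-stable additive profiles, for any constant $\g$, obtains only a $2^{-\Omega(m)}$ fraction of the optimal welfare on some submodular profile with $m$ items. If it may lose an $\e$ fraction on the stable profiles, its worst-case ratio is at most $2\e+o(1)$. For universally truthful mechanisms with polynomial communication that solve each $\g$-stable profile with probability $1-\varphi$, for constant $\g\ge 3$, the best worst-case ratio is $\Theta(\varphi+1/m)$. We also address the endowed markets themselves. For every constant $\alpha>2$, auctions with $n$ bidders and $\alpha$-endowed submodular valuations can be solved exactly with $2nm$ value queries, without knowing the endowment. Yet a universally truthful mechanism needs $2^{\Omega(m)}$ communication to exceed some constant ratio below $1$ on them. The lower bounds require truthfulness on all submodular profiles, and count the communication that determines both the allocation and the payments.

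\medskip\noindent{\bf Keywords:} Combinatorial Auctions, Perturbation Stability, Endowment Effect, Submodular Valuations, Communication Complexity
\end{abstract}

\section{Introduction}
\label{s:intro}

A combinatorial auction (CA) divides a set $M$ of $m$ items among $n$ bidders. Bidder $i$ has a private \emph{valuation} $v_i:2^M\to\mathbb{R}_{\ge 0}$, which is non-decreasing and has $v_i(\emptyset)=0$. An \emph{allocation} consists of disjoint bundles $S_1,\ldots,S_n$, and its \emph{social welfare} is $\sum_i v_i(S_i)$. We write $\opt$ for the maximum welfare, and we measure approximation ratios as fractions of $\opt$. Our valuations are \emph{submodular}, i.e., $v(S)+v(T)\ge v(S\cup T)+v(S\cap T)$ for all $S,T$. The simplest ones are the \emph{additive} valuations, where $v(S)=\sum_{j\in S}v(\{j\})$.

A valuation is too large to be reported in full. Auctions therefore ask \emph{value queries} (the value of a given bundle), \emph{demand queries} (a most profitable bundle at given item prices), or more generally run a communication protocol. Exact welfare maximization for submodular bidders requires exponential communication \cite{NS06}, whereas constant ratios are easy to obtain \cite{LLN06,FV10}. How much of this survives when the bidders must be motivated to answer truthfully is a basic question of Algorithmic Mechanism Design.

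\subsection{Stability and Endowment in Combinatorial Auctions}

Fikioris and Fotakis \cite{FF20} approached this question from beyond the worst case. Their starting point was the \emph{endowment effect}, as modeled by Babaioff et al.\ \cite{BDO18}: when an auction is repeated, bidders attach extra value to what they won before.

\begin{definition}\label{def:endowed}
For $\alpha\ge1$, a profile $(v_1,\ldots,v_n)$ is \emph{$\alpha$-endowed} if there are submodular valuations $x_1,\ldots,x_n$ and a partition $(E_1,\ldots,E_n)$ of $M$, optimal for $(x_1,\ldots,x_n)$, such that
\[ v_i(T)=x_i(T)+(\alpha-1)\,x_i(T\cap E_i)\qquad\text{for all $i$ and all $T\sub M$.}\]
The auctioneer has access only to the valuations $v_i$, which are also submodular.
\end{definition}

They asked whether such profiles admit better algorithms and better truthful mechanisms. To study this, they introduced a related condition in the style of Bilu and Linial \cite{BL10}.

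\begin{definition}[\cite{FF20}]\label{def:stable}
For $\g\ge 1$, a profile is \emph{$\g$-stable} if it has a unique optimal allocation, and this allocation is still the unique optimum after any one valuation $v_i$ is replaced by $T\mapsto v_i(T)+(\g-1)v_i(T\cap\{j\})$, for any one item $j$.
\end{definition}

Their main mechanism is the Extended Parallel 2nd Price Auction (EP2A). It offers each item to the bidder with the highest singleton value, at the second highest singleton value, and lets every bidder buy his demand among the items offered to him. EP2A is truthful on all submodular profiles and optimal on the $2$-stable ones. Outside the stable profiles, however, it can lose almost everything.

\begin{example}\label{ex:ep2a}
Alice has $v_A(\{a\})=v_A(\{a,b\})=1$ and $v_A(\{b\})=2\delta$, for a small $\delta>0$. Bob values only $a$, at $1-\delta$. EP2A offers both items to Alice, at prices $1-\delta$ and $0$. She buys only $b$. The welfare is $2\delta$, while $\opt>1$.\qed
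\end{example}

An auctioneer rarely knows that a market is stable. So one wants a method that is optimal when stability holds and reasonable when it fails, as certified algorithms are for other problems \cite{MM20}. Without incentives, it suffices to run two algorithms and keep the better allocation. With incentives, each of the two goals is easy on its own for two bidders: EP2A achieves the first, and a second price auction for the bundle $M$ has ratio $1/2$. VCG achieves both, with exponential communication.

This leaves two questions. \emph{Can an efficient truthful auction exploit stability and keep a worst-case guarantee? Can it solve the endowed markets that motivated stability?}

\subsection{Contributions}

We answer both questions negatively for deterministic and for universally truthful mechanisms. The lower bounds use two submodular bidders and allow arbitrary protocols. They require good behavior only on stable \emph{additive} profiles, where each item has a clear winner. Throughout, $\alpha$ and $\g$ are constants.

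We first show that there is no algorithmic obstacle. For $\alpha>2$, a greedy deletion rule solves all $\alpha$-endowed profiles with $2nm$ value queries (Theorem~\ref{thm:algo}). Hence a single algorithm with $O(nm)$ value queries is optimal on $2$-stable profiles, optimal on these endowed profiles, and $1/2$-approximate on all submodular profiles.

In Section~\ref{s:det}, we consider deterministic truthful mechanisms with $2^{o(m)}$ communication. If such a mechanism is optimal on $\g$-stable additive profiles, its worst-case ratio is $2^{-\Omega(m)}$. So the failure in Example~\ref{ex:ep2a} cannot be repaired, and for this two-part guarantee the gap between algorithms and truthful mechanisms is exponential. Exactness is not essential: a ratio of $1-\e$ on the stable additive profiles forces a worst-case ratio of at most $2\e+o(1)$ (Theorem~\ref{thm:det}).

In Section~\ref{s:rand}, we consider universally truthful mechanisms. Suppose that such a mechanism uses polynomial communication and solves each $\g$-stable additive profile with probability $1-\varphi$. Then its ratio is at most $\varphi+O(\log m/m)$ \emph{on some $\alpha$-endowed profile}, although these profiles are algorithmically easy for $\alpha>2$. If it only has expected ratio $1-\e$ on the stable additive profiles, the bound is $O(\sqrt\e+\log m/m)$ (Theorem~\ref{thm:endowed}). The same theorem shows that endowed markets have no universally truthful approximation scheme, even with $2^{o(m)}$ communication (Corollary~\ref{cor:ptas}).

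Over all submodular profiles, the first bound improves to $\varphi+O(1/m)$. For $\g\ge3$, this is tight up to a constant factor (Theorem~\ref{thm:tight}). Thus, one can do essentially no better than to toss a coin between a variant of EP2A and giving all items to a random bidder.

Finally, we show that truthfulness in expectation does permit optimality on additive profiles together with ratio $1/2$, for two bidders (Proposition~\ref{prop:tie}). We do not settle whether this extends to optimality on all stable submodular profiles, nor whether the term $\sqrt\e$ above is tight.

\subsection{Previous Work}

The closest result is the lower bound in \cite{FF20}: a truthful mechanism that is optimal on stable submodular profiles and uses only \emph{value queries} needs exponentially many of them. It adapts a proof of Dobzinski \cite{Dob11}, and EP2A escapes it with one demand query per bidder. Babaioff et al.\ \cite{BDO18} proved that $2$-endowed submodular markets have Walrasian equilibria, and Ezra et al.\ \cite{EFF20} studied more general endowment effects. These works concern equilibria rather than truthful mechanisms.

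For general communication, Assadi et al.\ \cite{AKSW20} separated truthful mechanisms from algorithms for two XOS bidders, with ratios $3/4-1/240$ and $3/4$. Ron et al.\ \cite{RTWZ24} obtained further constant-factor separations on domains that include single-minded bidders. They also showed that good approximation forces payments close to those of VCG. Polynomial lower bounds are known, with many bidders, for maximal-in-range mechanisms \cite{QW24} and for deterministic protocols with dominant strategies \cite{DRV22,Qiu26}. Our bounds need only ex-post truthfulness and two submodular bidders. They are not directly comparable to those above, because we require a guarantee on stable profiles as well. On the positive side, Qiu \cite{Qiu26} combined EP2A with a random allocation to get a universally truthful $0.618$-approximation for two submodular bidders. Theorem~\ref{thm:endowed} shows that any efficient universally truthful mechanism with a constant ratio must lose a constant fraction on some stable additive profile.

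We use several known ideas. Lemma~\ref{lem:menus} is a rounded version of Dobzinski's bound on taxation complexity \cite[Theorem~2.3]{Dob16}. His bound for submodular valuations grows with the number of distinct prices, so we prove the version we need. The test valuations in that proof and the grouping of prices into bins go back to \cite{Dob11}. That a two-bidder mechanism becomes rigid when it must allocate all items is a theme of \cite{LMN03,DS08}; we use it for a single item. The valuations of Section~\ref{s:hidden} are weighted relatives of the matroid rank functions of Balcan and Harvey \cite{BH11}. The information-theoretic step in Lemma~\ref{lem:block} is standard in lower bounds for simultaneous protocols.

\section{Notation and Preliminaries}
\label{s:prelims}

We write $S-T$ for set difference, identify an item with its singleton, and let $v(j|S)=v(S\cup j)-v(S)$. We let $\one_T$ be the additive valuation $S\mapsto|S\cap T|$. Logarithms are to base $2$.

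An additive profile is $\g$-stable exactly when the highest value for each item exceeds $\g$ times every other value for it. Such a profile is $\g$-endowed, as one sees by dividing each highest value by $\g$. Moreover, an $\alpha'$-endowed profile is $\alpha$-endowed for every $1\le\alpha\le\alpha'$: replace $x_i(T)$ by $x_i(T)+(\alpha'/\alpha-1)x_i(T\cap E_i)$.

Our mechanisms have two bidders. The lower bounds extend to more bidders by adding zero valuations. As usual, values have polynomially many bits. For concreteness, the domain consists of all submodular valuations whose values are multiples of $2^{-m^2}$ in $[0,2^{m^2}]$. All reports in our proofs have dyadic values with $O(m)$ bits, so they lie in the domain for large $m$.

A \emph{deterministic mechanism with $\ell$ bits}, $\ell\ge1$, is a protocol that exchanges at most $\ell$ bits and whose transcript determines the allocation and the payments. Items may remain unallocated. The mechanism is \emph{truthful} if no bidder can increase his value minus his payment by acting according to another valuation, whichever valuation the other bidder acts according to. This is ex-post truthfulness on the whole domain. We assume nothing else about payments. A \emph{universally truthful} mechanism with $\ell$ bits is a distribution over such mechanisms, and its ratio refers to expected welfare.

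\medskip\noindent{\bf Properties of Truthful Mechanisms.}
Fix a deterministic truthful mechanism. Suppose that, against a fixed opponent, a bidder receives $S$ with valuation $v$ and $S'$ with valuation $v'$. Adding the two incentive constraints gives \emph{weak monotonicity} \cite{LMN03}:
\begin{equation}\label{eq:wmon}
 v(S)-v'(S)\ \ge\ v(S')-v'(S').
\end{equation}

Now fix the valuation $v$ of bidder 1. Let $p^0_v$ be the smallest payment of bidder 2 over all his reports. By truthfulness, this is his payment when he reports the zero valuation. Define $p_v(S)$ so that $p^0_v+p_v(S)$ is his smallest payment over reports that win a superset of $S$, with $p_v(S)=\infty$ if there is no such report. The \emph{menu} $p_v$ is non-decreasing and $p_v(\emptyset)=0$. With valuation $w$, bidder 2 receives a bundle $T$ that attains
\[ U_v(w)=\max_S\,\big(w(S)-p_v(S)\big), \]
and he pays $p_v^0+p_v(T)$.

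Let $\Lambda=2^{O(m)}$ and $1/\tau$ be positive integers. The \emph{rounded menu} $\hat p_v$ rounds each price up to the grid $\{0,\tau,\ldots,\Lambda\}$, and replaces prices above $\Lambda$ by $\infty$. If $w(M)\le\Lambda$, the bundle of bidder 2 has price at most $\Lambda$. Therefore,
\begin{equation}\label{eq:round}
 U_v(w)-\tau\ <\ \max_S\,\big(w(S)-\hat p_v(S)\big)\ \le\ U_v(w).
\end{equation}

\begin{lemma}[Few Rounded Menus]\label{lem:menus}
A deterministic truthful mechanism with $\ell$ bits has at most $2^{\ell(\Lambda/\tau+2)}$ distinct rounded menus $\hat p_v$.
\end{lemma}

\begin{proof}
Let $t=2^{m+1}\Lambda$. For an upward closed family $\mU$ with $\emptyset\notin\mU$, let $d(S)=0$ if $S\in\mU$ and $d(S)=2^{-|S|}$ otherwise. Then $f_\mU=t(1-d)$ is normalized and non-decreasing. It is submodular because $d(S\cup i)+d(S\cup j)\le d(S)$ for all $i,j\notin S$.

For a grid point $\theta$, say that $v$ \emph{passes} the test $(\mU,\theta)$ if, on the profile $(v,f_\mU)$, bidder 2 receives a member of $\mU$ and pays at most $p_v^0+\theta$. This happens if and only if some $S\in\mU$ has $p_v(S)\le\theta$. Indeed, such an $S$ gives $U_v(f_\mU)\ge t-\theta\ge t-\Lambda$, while bundles outside $\mU$ are worth at most $t-2\Lambda$. The converse is immediate.

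Let $\mU_\theta(v)=\{S:p_v(S)>\theta\}$. The \emph{signature} of $v$ is the list of transcripts on $(v,0)$ and on $(v,f_{\mU_\theta(v)})$, for all grid points $\theta$. There are at most $2^{\ell(\Lambda/\tau+2)}$ signatures.

Suppose that $v$ and $v'$ have the same signature. Then $p_v^0=p_{v'}^0$. The inputs with a given transcript form a rectangle, so $(v',f_{\mU_\theta(v)})$ has the same transcript as $(v,f_{\mU_\theta(v)})$. Since $v$ fails the test $(\mU_\theta(v),\theta)$, so does $v'$. Hence $\mU_\theta(v)\sub\mU_\theta(v')$. By symmetry the two families are equal for every $\theta$, and $\hat p_v=\hat p_{v'}$.
\end{proof}

\section{Social Welfare Maximization for Endowed Valuations}
\label{s:algo}

Stable profiles are solved by comparing singleton values \cite{FF20}. For endowed profiles, we start from the other end and compare the losses from giving an item up.

\begin{algorithm}[ht]
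\caption{Greedy Deletion}\label{alg:del}
\SetKwInOut{Input}{Input}
\Input{Value queries to $v_1,\ldots,v_n$}
Set $S_1=\cdots=S_n=M$\\
\For{$j\in M$}{
Keep $j$ in one set $S_i$ that maximizes $v_i(j|S_i-j)$, and delete it from all others\\
}
\Return{$(S_1,\ldots,S_n)$}
\end{algorithm}

\begin{theorem}\label{thm:algo}
For $\alpha>2$, Algorithm~\ref{alg:del} finds an optimal allocation of every $\alpha$-endowed profile with at most $2nm$ value queries.
\end{theorem}

\begin{proof}
Let $x_i,E_i$ be as in Definition~\ref{def:endowed}. Since the endowment is optimal for $(x_1,\ldots,x_n)$, no allocation has welfare above $\alpha\sum_ix_i(E_i)$. Write $F_i=S_i\cap E_i$. We show that $x_i(F_i)=x_i(E_i)$ for all $i$ throughout the execution. At the end, this gives $v_i(S_i)\ge\alpha x_i(E_i)$, as required.

The equalities hold initially. Suppose that they hold when $j\in E_i$ is considered, and let $\mu=x_i(j|F_i-j)$. Only $F_i$ can change in this step, and if $\mu=0$ its value does not. So let $\mu>0$. For every $k\ne i$,
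\[ v_k(j|S_k-j)=x_k(j|S_k-j)\le x_k(j|F_k)\le x_k(j|E_k)\le x_i(j|E_i-j)\le\mu. \]
The first and last inequalities use submodularity. The second uses monotonicity and $x_k(F_k)=x_k(E_k)$. The third uses optimality of the endowment. On the other hand, $v_i(j|S_i-j)\ge(\alpha-1)\mu>\mu$. Hence $j$ stays in $S_i$.
\end{proof}

The combined algorithm mentioned in the introduction returns the best of three allocations: those of Algorithm~\ref{alg:del}, of the singleton rule of \cite{FF20}, and of the $1/2$-approximate greedy algorithm of \cite{LLN06}.

\section{Deterministic Mechanisms for Stable Combinatorial Auctions}
\label{s:det}

We next show that no deterministic truthful mechanism comes close to this combination.

\begin{theorem}\label{thm:det}
For every $\g\ge1$ and $\eta\in(0,1]$, there is $\kappa>0$ such that the following holds for all large $m$ and all $\e\in[0,1]$. Suppose that a deterministic truthful mechanism for two submodular bidders uses at most $2^{\kappa m}$ bits and has ratio at least $1-\e$ on all $\g$-stable additive profiles. Then its worst-case ratio on submodular profiles is at most $\max\{(2+\eta)\e,\ 2^{-\kappa m}\}$.
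\end{theorem}

The proof uses one valuable item $a$ and many small items. The guarantee on stable profiles makes bidder 1 avoid the small items that bidder 2 wants. So his bundle ranges over exponentially many sets as the valuation of bidder 2 varies. We make him almost indifferent about $a$, and let a separate bit decide his choice at each of these sets. The worst-case guarantee makes bidder 2 take $a$ exactly when bidder 1 does not. Hence, the menu of bidder 2 must contain all the bits.

\begin{proof}
Let $\beta\le1$ be the worst-case ratio and $\ell$ the number of bits. Suppose that $\beta>(2+\eta)\e$ and $\beta>2^{-m}$. We prove that
\begin{equation}\label{eq:goal}
 \ell\ \ge\ 2^{\Omega(m)}\,\beta^5,
\end{equation}
where the hidden constant depends only on $\g$ and $\eta$. The theorem follows by taking $\kappa$ small enough.

\medskip\noindent{\bf The profiles.}
Fix an integer $g\ge\max\{2\g+1,24/\eta\}$ and an item $a$. Let $H=M-a$, $h=m-1$ and $r=\lfloor h/g\rfloor$. Fix $r$ disjoint groups of $g$ items in $H$. A \emph{transversal} is a set consisting of one item from each group. Let
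\[ W=h+(g-1)r,\qquad z_0=\lceil (W+3)/\beta\rceil+1-W,\qquad Y=\lceil(z_0+W+3)/\beta\rceil+1. \]
For large $m$, we have $2h-2h/g\le W\le 2h$. Also, $z_0>0$ and $Y=O(m/\beta^2)$.

Bidder 2 has a valuation $w_{B,z}=g\one_B+z\one_a$, where $B$ is a transversal and $z\in[z_0,z_0+1]$. For such $z$,
\begin{equation}\label{eq:z}
 \beta(z+W-1)\ge W+3\qquad\text{and}\qquad z+W+1\le (W+3)/\beta+4.
\end{equation}
For $y\ge0$, call a valuation of bidder 1 \emph{$y$-regular} if it is within $1$ of $\one_H+y\one_a$ on every bundle.

\begin{proposition}\label{prop:a}
On a profile $(v,w_{B,z})$ with $v$ $y$-regular, item $a$ is allocated. It goes to bidder 2 if $y\le1$, and to bidder 1 if $y=Y$.
\end{proposition}

\begin{proof}
The optimal welfare of $(\one_H,g\one_B)$ is $W$. Hence $\opt\ge z+W-1$, and by \eqref{eq:z} the mechanism obtains at least $W+3$. It would obtain at most $W+1$ by leaving $a$ unallocated, and at most $W+1+y$ by giving it to bidder 1. This proves the first two claims. If $y=Y$, then $\beta\,\opt\ge\beta(Y-1)\ge z_0+W+3$, whereas giving $a$ to bidder 2 yields at most $z_0+W+2$.
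\end{proof}

\noindent{\bf The bundle of bidder 1 depends on $B$.}
Let $\delta$ be a power of two with $1/(8m^2)<\delta\le1/(4m^2)$. For $w=w_{B,z}$, let $\mM_w$ be the family of bundles that bidder 1 can win against $w$. By truthfulness, each $D\in\mM_w$ has a well-defined price $q_w(D)$, and bidder 1 receives a most profitable member of $\mM_w$. Let $D_w$ be his bundle when he reports $\one_H$. By Proposition~\ref{prop:a}, $D_w\sub H$.

Say that $D\sub H$ \emph{fits} $B$ if $|D|+g|B-D|\ge(1+\eta/5)h$.

\begin{proposition}\label{prop:fit}
Let $w=w_{B,z}$. If $D\in\mM_w$, $D\sub H$ and $|D|-q_w(D)\ge|D_w|-q_w(D_w)-\delta$, then $D$ fits $B$. Moreover, any set $D\sub H$ fits at most a fraction $\rho=e^{-2\eta^2r/25}$ of the transversals.
\end{proposition}

\begin{proof}
Let $v=\one_H+2\delta(\one_D-\one_{H-D})$. For every bundle $S$,
\[ v(S)=|S\cap H|+2\delta|D|-2\delta\,|D\triangle(S\cap H)|. \]
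So under $v$, the bundle $D$ is strictly more profitable than every $S\in\mM_w$ with $S\cap H\ne D$. As $v$ is $0$-regular, bidder 1 receives exactly $D$. The welfare on $(v,w)$ is thus at most $z+|D|+1+g|B-D|$.

This profile is additive and $\g$-stable, since $g>2\g$. Its optimum lies in $[z+W-1,z+W+1]$. By \eqref{eq:z}, the mechanism loses at most $\e(z+W+1)\le 2h/(2+\eta)+6$. Therefore, for large $m$,
\[ |D|+g|B-D|\ \ge\ W-\frac{2h}{2+\eta}-8\ \ge\ \Big(1+\frac\eta3-\frac2g\Big)h-8\ \ge\ \Big(1+\frac\eta5\Big)h. \]

For the second claim, fix $D$ and draw $B$ uniformly. Then $|B-D|$ is a sum of $r$ independent indicators, with mean at most $(h-|D|)/g$. If $D$ fits $B$, the sum exceeds its mean by at least $\eta h/(5g)\ge\eta r/5$. Hoeffding's inequality bounds the probability of this by $\rho$.
\end{proof}

In particular, $D_w$ fits $B$. It follows that $D_w\neq\emptyset$ and that $\rho g^r\ge1$.

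\medskip\noindent{\bf A common threshold for $a$.}
For $1\le s\le h$, let $\psi_s(S)=|S\cap H|+\delta|S|(2s-|S|)$. For $y\ge1$ and a family $\mD$ of $s$-subsets of $H$, define
\[ v_{s,y,\mD}(S)=\psi_s(S)+y\one_a(S)+\begin{cases}\delta&\text{if }S\in\mD,\\0&\text{otherwise.}\end{cases} \]
This function is normalized, and its marginals are at least $1-\delta(2m+1)>0$. The quadratic term has second differences $-2\delta$, and the last term has second differences at most $2\delta$. So $v_{s,y,\mD}$ is a submodular valuation. It is $y$-regular because $\delta(m^2+1)\le1$.

Fix $w=w_{B,z}$ and let $s=|D_w|$. The quadratic term is largest at size $s$, so $D_w$ maximizes $\psi_s-q_w$ over $\mM_w$. Let $A_w$ be this maximum, and let $A_w-\theta_w$ be the maximum over the members of $\mM_w$ that contain $a$. Proposition~\ref{prop:a}, applied to $v_{s,1,\emptyset}$ and $v_{s,Y,\emptyset}$, shows that such members exist and that $1\le\theta_w\le Y$.

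The \emph{label} of $w$ is the pair $(s,y)$, where $y$ is the multiple of $\delta/2$ with
\[ y-\delta/2\le\theta_w<y. \]
There are at most $L$ labels, for some power of two $L=O(m^4/\beta^2)$. For each $B$, consider the $L+1$ values $z=z_0+i/L$, $0\le i\le L$. Two of them, $z_B<z'_B$, give the same label. Write $w_B=w_{B,z_B}$, $w'_B=w_{B,z'_B}$ and $D_B=D_{w_B}$. There is a family $\mB$ of at least $g^r/L$ transversals for which this common label is the same pair $(s,y)$.

Join distinct $B,B'\in\mB$ by an edge if $D_B$ fits $B'$ or $D_{B'}$ fits $B$. By Proposition~\ref{prop:fit}, the average degree is at most $2\rho g^r$. Tur\'an's theorem gives an independent set $\mI$ with
\[ |\mI|\ \ge\ \frac{|\mB|}{2\rho g^r+1}\ \ge\ \frac1{3\rho L}. \]
For $Z\sub\mI$, let $v_Z=v_{s,y,\{D_B\,:\,B\in Z\}}$.

\begin{proposition}\label{prop:bits}
If $B\in Z$, bidder 2 receives $a$ on $(v_Z,w_B)$. If $B\in\mI-Z$, he does not receive $a$ on $(v_Z,w'_B)$.
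\end{proposition}

\begin{proof}
Let $B\in Z$ and $w=w_B$. The bundle $D_B$ gives bidder 1 profit $A_w+\delta$. A bundle that contains $a$ gives at most $A_w-\theta_w+y\le A_w+\delta/2$. So bidder 1 does not receive $a$, and by Proposition~\ref{prop:a} bidder 2 does.

Let $B\in\mI-Z$ and $w=w'_B$. Some bundle that contains $a$ gives profit $A_w-\theta_w+y>A_w$. Consider any $D\in\mM_w$ with $a\notin D$. If $D$ is not one of the sets $D_{B'}$ with $B'\in Z$, its profit is at most $A_w$. Otherwise, $D$ does not fit $B$, and Proposition~\ref{prop:fit} gives $|D|-q_w(D)<|D_w|-q_w(D_w)-\delta$. Since $|D|=|D_w|=s$, its profit $\psi_s(D)+\delta-q_w(D)$ is below $A_w$. So bidder 1 receives $a$.
\end{proof}

\noindent{\bf Counting menus.}
The valuations $w_B$ and $w'_B$ differ only on $a$, by at least $1/L$. By Proposition~\ref{prop:bits}, the difference $U_{v_Z}(w'_B)-U_{v_Z}(w_B)$ is at least $1/L$ for $B\in Z$, and at most $0$ for $B\in\mI-Z$. Take $\tau=1/(2L)$ and $\Lambda=z_0+1+h=O(m/\beta)$. By \eqref{eq:round}, the same difference computed from $\hat p_{v_Z}$ exceeds $\tau$ exactly when $B\in Z$. So the $2^{|\mI|}$ sets $Z$ have distinct rounded menus. Lemma~\ref{lem:menus} now gives
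\[ \ell\ \ge\ \frac{1}{3\rho L\,(2\Lambda L+2)}\ =\ \Omega\Big(\frac{\beta^5}{\rho\,m^9}\Big). \]
Since $\rho=2^{-\Omega(m)}$, this proves \eqref{eq:goal}.
\end{proof}

Our interest is in small $\e$. At the other end, every mechanism with ratio $\beta$ satisfies the hypothesis on stable profiles with $\e=1-\beta$. So the theorem also gives $\beta\le2/3+o(1)$ for all deterministic truthful mechanisms with $2^{o(m)}$ bits.

\section{Randomized Mechanisms for Stable and Endowed Auctions}
\label{s:rand}

The previous proof relies on a near tie, which a mechanism can avoid by randomizing its thresholds. We now give a different construction, in which a bidder of small total value keeps the other bidder away from almost all items.

We say that a mechanism has \emph{failure probability $\varphi$} (for a given $\g$) if, on every $\g$-stable additive profile, it returns the optimal allocation with probability at least $1-\varphi$.

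\begin{theorem}\label{thm:endowed}
For all $\alpha,\g\ge1$, there is a constant $C$ such that every universally truthful mechanism with $\ell$ bits, for two submodular bidders and $m\ge2$ items, satisfies the following.
\begin{enumerate}
\item[(a)] If it has failure probability $\varphi$, its ratio on some $\alpha$-endowed profile is at most $\varphi+C\log(m\ell)/m$.
\item[(b)] If it has ratio at least $1-\e$ on all $\g$-stable additive profiles, its ratio on some $\alpha$-endowed profile is at most $C\big(\sqrt\e+\log(m\ell)/m\big)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:ptas}
For every $\alpha\ge1$, there is $\e>0$ such that a universally truthful mechanism for two submodular bidders with ratio $1-\e$ on all $\alpha$-endowed profiles needs $2^{\Omega(m)}$ bits.
\end{corollary}

\begin{proof}
Additive $\alpha$-stable profiles are $\alpha$-endowed. So part (b) with $\g=\alpha$ gives $1-\e\le C(\sqrt\e+\log(m\ell)/m)$. For a small enough constant $\e$, this forces $\log(m\ell)=\Omega(m)$.
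\end{proof}

The idea behind Theorem~\ref{thm:endowed} is as follows. Bidder 2 has no value for one set $R$ out of exponentially many. Given $R$, bidder 1 either needs nothing more, or needs a small hidden set $J$. In the second case, he can obtain $J$ by posing as an additive bidder in a stable profile. The menu of bidder 2 is too short to describe these sets. So it keeps him away from $J$ only by keeping him away from almost everything, even when bidder 1 needs nothing.

\subsection{Valuations with Hidden Needs}
\label{s:hidden}

Let $k\ge1$ be an integer, let $\mF$ be a nonempty family of bundles, and for each $R\in\mF$ let $N_R\sub M-R$ have at least $k$ items. A \emph{marking} $X$ assigns to each $R\in\mF$ either $X_R=\bot$ or a $k$-subset $X_R$ of $N_R$.

\begin{lemma}[Blocking]\label{lem:block}
Consider a universally truthful mechanism with $\ell$ bits. For each marking $X$, let $v_X$ be a submodular valuation. For each $R\in\mF$, let $w_R$ be an additive valuation with $w_R(M)+m\le\Lambda$, and write $w_{R,J}=w_R+\one_{N_R}+\one_J$. Suppose that whenever $X_R=J\ne\bot$, bidder 2 receives in expectation at most $\lambda k$ items of $J$ on $(v_X,w_{R,J})$.

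Then there are $X$ and $R$ with $X_R=\bot$ such that, on $(v_X,w_R)$, bidder 2 receives in expectation at most $(\lambda+4\Delta)|N_R|$ items of $N_R$, where $\Delta=\sqrt{\ell(2\Lambda+2)/|\mF|}$.
\end{lemma}

\begin{proof}
Draw the $X_R$ independently. Each is $\bot$ with probability $1/2$, and a uniform $k$-subset of $N_R$ otherwise. Fix a deterministic mechanism in the support, and let $\sigma=\hat p_{v_X}$ be its rounded menu for $\tau=1/2$. Let $T_R$ maximize $w_{R,\emptyset}-\sigma$, with ties broken by a fixed rule. Thus $T_R$ depends only on $\sigma$ and $R$.

By \eqref{eq:round} and $p_{v_X}\le\sigma$, the set $T_R$ is within $1/2$ of maximizing $w_{R,\emptyset}-p_{v_X}$. Let $T(w)$ be the bundle of bidder 2 on $(v_X,w)$, which maximizes $w-p_{v_X}$. Adding the two comparisons between $T(w)$ and $T_R$ gives
\[ (w-w_{R,\emptyset})(T(w))\ \ge\ (w-w_{R,\emptyset})(T_R)-1/2. \]
We apply this to $w=w_R$ and to $w=w_{R,J}$. Since cardinalities are integers,
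\begin{equation}\label{eq:sandwich}
 |T(w_R)\cap N_R|\le|T_R\cap N_R|\qquad\text{and}\qquad|T_R\cap J|\le|T(w_{R,J})\cap J|.
\end{equation}

By independence and Lemma~\ref{lem:menus}, the mutual informations satisfy
\[ \sum_{R\in\mF}I(\sigma;X_R)\le I(\sigma;X)\le\ell(2\Lambda+2). \]
Let $d_R$ be the total variation distance between the law of $(\sigma,X_R)$ and the product of its marginals. Pinsker's inequality gives $d_R^2\le I(\sigma;X_R)$. So the average of $d_R$ over $R\in\mF$ is at most $\Delta$.

Let $\xi_R=|T_R\cap N_R|/|N_R|$ if $X_R=\bot$, and $\xi_R=0$ otherwise. Let $\xi'_R=|T_R\cap X_R|/k$ if $X_R\ne\bot$, and $\xi'_R=0$ otherwise. Both are functions of $(\sigma,X_R)$ with values in $[0,1]$. Under the product law they have the same mean. Hence $\E\xi_R\le\E\xi'_R+2d_R$.

Now average over $R$ and over the coins of the mechanism. By \eqref{eq:sandwich} and the hypothesis, the mean of $\xi'_R$ is at most $\lambda/2$. So, conditioned on $X_R=\bot$, the mean of $|T_R\cap N_R|/|N_R|$ is at most $\lambda+4\Delta$. Some pair $(X,R)$ with $X_R=\bot$ attains at most this mean, and \eqref{eq:sandwich} completes the proof.
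\end{proof}

We next encode a marking in a submodular valuation of total value $O(k)$. Let $g\ge2$ be a power of two, and set
\[ c=4g,\qquad r=8gck,\qquad V=cr. \]
We use a family $\mF$ of $r$-sets with $|R\cap R'|\le r/2$ for distinct $R,R'\in\mF$. Given $r$ disjoint groups of $q\ge4$ items, there is such a family of transversals with
\begin{equation}\label{eq:code}
 |\mF|\ge(q/4)^{r/2}.
\end{equation}
Indeed, each transversal agrees in more than $r/2$ groups with at most a $2^rq^{-r/2}$ fraction of all transversals, so we can select them greedily.

For a marking $X$ and $R\in\mF$ with $X_R=J\neq\bot$, let
\[ f_R(T)=V-ck+c\,|T\cap J|+\tfrac1g\,|T-(R\cup J)|. \]
We define
\[ u_X(T)=\min\Big\{\,c|T|,\ \ V,\ \ \min_{R\,:\,X_R\ne\bot}f_R(T)\Big\}. \]

\begin{lemma}\label{lem:gadget}
The function $u_X$ is a submodular valuation with marginals at most $c$. If $X_R=\bot$, then $u_X(T)=c|T|$ for all $T\sub R$. If $X_R=J\ne\bot$, then $u_X(R\cup J)=f_R(R\cup J)=V$.
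\end{lemma}

\begin{proof}
Each function in the minimum is a non-negative constant plus item weights in $[0,c]$. So $u_X$ is normalized and has marginals in $[0,c]$. We also note that
\begin{equation}\label{eq:close}
 f_R(T)\le V\quad\text{implies}\quad|T-R|\le gck.
\end{equation}

For submodularity, let $f$ and $f'$ attain the minimum at $T$ and $T'$. If every item weight of $f$ is at least that of $f'$, then
\[ f(T)+f'(T')\ \ge\ f(T\cap T')+f'(T\cup T')\ \ge\ u_X(T\cap T')+u_X(T\cup T'). \]
Up to exchanging $T$ and $T'$, this covers all cases except $f=f_R$ and $f'=f_{R'}$ with $R\neq R'$. In that case, \eqref{eq:close} gives $|T\cap T'|\le r/2+2gck\le r-2k$. Hence
\[ f(T)+f'(T')\ \ge\ 2V-2ck\ \ge\ c|T\cap T'|+V\ \ge\ u_X(T\cap T')+u_X(T\cup T'). \]

Next, let $T\sub R\in\mF$, and let $R'\ne R$ have $X_{R'}\ne\bot$. We claim that $f_{R'}(T)\ge c|T|$. This is clear if $f_{R'}(T)>V$. Otherwise, \eqref{eq:close} gives $|T|\le r/2+gck\le r-k$, so $c|T|\le V-ck\le f_{R'}(T)$. The claim proves the statement for $X_R=\bot$. It also gives $f_{R'}(R\cup J)\ge f_{R'}(R)\ge V$, which proves the statement for $X_R=J$.
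\end{proof}

\subsection{The Lower Bound for Endowed Valuations}

\begin{proof}[Proof of Theorem~\ref{thm:endowed}]
Let $g$ be a power of two larger than $\alpha$ and $\g$. Hidden constants depend only on $g$. For (a), let $k=\lceil\log(m\ell)\rceil$. For (b), let $k=\lceil\log(m\ell)+m\sqrt\e\,\rceil$. We may assume that $m$ is large and that $16r\le m/2$, since otherwise the bounds are trivial for large $C$.

Let $H$ consist of $r$ groups of $16$ items. By \eqref{eq:code}, we can take $\mF$ within $H$ with $|\mF|\ge2^r$. Let $N_R=N=M-H$ for all $R$. Define
\[ v_X=u_X+(g-1)c\,\one_H,\qquad w_R=g^2c\,\one_{H-R}+\one_N. \]

\noindent{\bf If $X_R=\bot$, the profile $(v_X,w_R)$ is $\alpha$-endowed.}
Take $E_1=R$, $E_2=M-R$, and
\[ x_1=u_X+(g-1)c\,\one_{H-R},\qquad x_2=w_R/g. \]
By Lemma~\ref{lem:gadget}, $x_1(T\cap R)=c|T\cap R|$. So endowing $(x_1,x_2)$ with $(E_1,E_2)$ by the factor $g$ gives $(v_X,w_R)$. For every $S$, we have $x_1(S)\le V+x_2(S)$, and hence $x_1(S)+x_2(M-S)\le V+x_2(M)$. Equality holds at $S=R$, so the endowment is optimal. Thus the profile is $g$-endowed, and therefore $\alpha$-endowed.

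\medskip\noindent{\bf If $X_R=J\neq\bot$, bidder 1 receives most of $J$.}
Let $O=R\cup J$, and define an additive valuation $\pi$ by the table below. The table also lists the item weights of $w_{R,J}$ and of $F=f_R+(g-1)c\,\one_H$.
\[
\begin{array}{c|cccc}
 & R & J & H-R & N-J\\ \hline
\pi & 1 & 3g & gc & 1/g\\
w_{R,J} & 0 & 3 & g^2c & 2\\
F & (g-1)c & 4g & (g-1)c+1/g & 1/g
\end{array}
\]
By Lemma~\ref{lem:gadget}, $v_X\le F$, with equality at $O$. The weights of $F-\pi$ are non-negative on $R$, at least $1$ on $J$, and non-positive outside $O$. So, for every $S$,
\begin{equation}\label{eq:demand}
 v_X(S)-\pi(S)\ \le\ v_X(O)-\pi(O)-|J-S|.
\end{equation}
Fix the coins of the mechanism. Let $S$ and $S'$ be the bundles of bidder 1 on $(v_X,w_{R,J})$ and on $(\pi,w_{R,J})$. The marginals of $v_X$ and $\pi$ lie in $[0,gc]$. So \eqref{eq:wmon} gives
\[ v_X(S)-\pi(S)\ \ge\ v_X(S')-\pi(S')\ \ge\ v_X(O)-\pi(O)-gc\,|S'\triangle O|. \]
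Together with \eqref{eq:demand}, this shows that
\[ |J-S|\le gc\,|S'\triangle O|. \]

The profile $(\pi,w_{R,J})$ is additive and $\g$-stable, with optimal allocation $(O,M-O)$. In case (a), $S'=O$ with probability at least $1-\varphi$, so $\E|J-S|\le\varphi k$. For case (b), note that the optimum of this profile is at most $g^2cm$, and that each item of $S'\triangle O$ loses at least $1$ in welfare. So $\E|S'\triangle O|\le\e g^2cm$ and $\E|J-S|\le g^3c^2\e m$.

\medskip\noindent{\bf Conclusion.}
Bidder 2 cannot receive items of $S$. So Lemma~\ref{lem:block} applies, with $\lambda=\varphi$ in case (a), and $\lambda=g^3c^2\e m/k=O(\sqrt\e)$ in case (b). Take $\Lambda=(g^2c+1)m$. For large $m$, $\ell(2\Lambda+2)\le\ell m^2\le2^{2k}$. Since $r\ge128k$ and $2^k\ge m$, we get $4\Delta\le1/m$.

The lemma yields an $\alpha$-endowed profile $(v_X,w_R)$ with expected welfare at most
\[ v_X(M)+w_R(H)+(\lambda+1/m)|N|\ =\ \lambda|N|+O(k). \]
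Its optimum is at least $|N|\ge m/2$. So the ratio is at most $\lambda+O(k/m)$, which proves both parts.
\end{proof}

\subsection{The Optimal Tradeoff}

If the bad profile need not be endowed, the logarithm disappears and the bound becomes tight.

\begin{theorem}\label{thm:tight}
Consider two submodular bidders, and let $\varphi\in[0,1]$.
\begin{enumerate}
\item[(a)] Fix $\g\ge1$ and an integer $d\ge1$. Every universally truthful mechanism with $m^d$ bits and failure probability $\varphi$ has worst-case ratio at most $\varphi+O(1/m)$. The hidden constant depends only on $\g$ and $d$.
\item[(b)] There is a universally truthful mechanism with $2m$ value queries and two demand queries that is optimal with probability at least $1-\varphi$ on every $3$-stable submodular profile, and has worst-case ratio at least $\varphi/2+(1-\varphi)/(4m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $g>\g$ be a power of two and let $k=d$, so that $r$ and $V$ are constants. Apply \eqref{eq:code} with $q=\lfloor m/r\rfloor$. Since $r\ge128d$, we get $|\mF|\ge m^{d+5}$ for large $m$. Let $N_R=M-R$, $v_X=u_X$ and $w_R=\one_{M-R}$. With $\Lambda=2m$, we have $4\Delta\le1/m$ for large $m$.

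Suppose that $X_R=J\ne\bot$, and let $O=R\cup J$. Fix a power of two $\zeta<1/r$, and let $\pi=\zeta\one_R+3g\one_J+\frac1g\one_{M-O}$. The profile $(\pi,w_{R,J})$ is additive and $\g$-stable, with optimal allocation $(O,M-O)$. The weights of $f_R-\pi$ are $-\zeta$ on $R$, $g$ on $J$, and $0$ elsewhere. By Lemma~\ref{lem:gadget}, every $S$ satisfies
\[ u_X(S)-\pi(S)\ \le\ u_X(O)-\pi(O)+\zeta r-g|J-S|. \]
Since $\zeta r<1$, \eqref{eq:wmon} shows that whenever the report $\pi$ wins $O$ against $w_{R,J}$, the report $u_X$ wins all of $J$. So Lemma~\ref{lem:block} applies with $\lambda=\varphi$. It gives a profile with expected welfare at most $V+(\varphi+1/m)(m-r)$ and optimum at least $m-r$.

(b) With probability $\varphi$, give $M$ to a uniformly random bidder for free. This obtains at least $\opt/2$ in expectation. Otherwise, pick a \emph{favored} bidder $i$ uniformly, let $i'$ be the other one, and run the following biased EP2A. If $v_i(j)\ge v_{i'}(j)/2$, offer item $j$ to $i$ at price $v_{i'}(j)/2$. If not, offer it to $i'$ at price $2v_i(j)$. Each bidder buys his demand among the items offered to him.

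These formulas give each bidder a price for every item, independent of his own report. An item not offered to him costs at least its singleton value. By submodularity, his bundle is thus a demand among all items, and the mechanism is truthful.

On a $3$-stable profile with optimum $(O_1,O_2)$, each $j\in O_1$ satisfies $v_1(j)\ge v_1(j|O_1-j)>2v_2(j)$, and symmetrically for $O_2$ \cite[Lemma~1]{FF20}. So, whoever is favored, each bidder is offered exactly his optimal bundle, and by submodularity he buys all of it.

On an arbitrary profile, let $\mu$ be the largest singleton value, so that $\opt\le m\mu$. With probability at least $1/2$, a bidder with this value is favored. His profit, and hence the welfare, is then at least $\mu/2$.
\end{proof}

\subsection{Truthfulness in Expectation}

A randomized mechanism is \emph{truthful in expectation} if truthful reporting maximizes each bidder's expected profit. Theorems~\ref{thm:endowed} and~\ref{thm:tight}(a) do not extend to this weaker notion. We show this with a variation on the scaling method of Lavi and Swamy \cite{LS11}.

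\begin{proposition}\label{prop:tie}
For two submodular bidders, there is a mechanism with polynomial communication that is truthful in expectation, is optimal on all additive profiles, and has worst-case ratio at least $1/2$.
\end{proposition}

\begin{proof}
The configuration LP chooses a distribution $y_i$ over bundles for each bidder, so that each item has total probability at most $1$. It maximizes $v_1(y_1)+v_2(y_2)$, where $v_i(y_i)$ denotes expected value. It can be solved with polynomially many demand queries \cite{NS06}. Each bidder also announces whether he is additive. If one of them is, we use the integral optimum in which the other takes his demand at the additive bidder's values, and the additive bidder takes the rest.

Let $\lambda_i=1$ if the other bidder $i'$ is additive, and $\lambda_i=1/2$ otherwise. With probability $\lambda_i$, bidder $i$ receives a sample from $y_i$ and pays $v_{i'}(M)-v_{i'}(y_{i'})$. Otherwise, he receives and pays nothing. This is feasible: either the solution is integral, or $\lambda_1=\lambda_2=1/2$ and a fair coin selects the bidder to be served.

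The expected profit of $i$ is $\lambda_i\big(v_1(y_1)+v_2(y_2)-v_{i'}(M)\big)$. Since $\lambda_i$ does not depend on his report, truthful reporting maximizes it. The expected welfare is at least half of the LP optimum, and the allocation is optimal when both bidders are additive.
\end{proof}

\end{document}
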